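# Analytic Strongly Concave Parametric Programming: The Number of Function Evaluations

Claude

*Autonomous unpublished manuscript*

This paper determines how many function evaluations are needed to maximize $\alpha f_1(x)+(1-\alpha)f_0(x)$ for all $\alpha\in[0,1]$ at once, to accuracy $\varepsilon$ in the optimal value or the optimal decision. The feasible region is a known compact convex subset of the unit ball of $\mathbb R^n$. The criteria are analytic and strongly concave, with bounds polynomial in $n$. Evaluations are exact, and other arithmetic is not counted. With $\lambda=\ln(1/\varepsilon)$, the worst-case number is

$$\exp\Big((1+o(1))\sqrt{\lambda\ln(n^2/\lambda)}\Big)$$

as $n\to\infty$ with $\ln n\ll\lambda\ll n^2$. This is smaller than every positive power of $1/\varepsilon$, however often the binding constraints change, but larger than every polynomial in $n$ and $\lambda$.

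A deterministic procedure attains the bound. The lower bound holds for randomized methods, polynomial criteria and $2n$ linear constraints. Any fixed number of criteria and all higher accuracies are also treated.

## 1. Introduction

We study the family of programs

$$(P\alpha)\qquad \text{Maximize}_x\ \ f(x;\alpha)=\sum_{\nu=0}^p\alpha_\nu f_\nu(x)\quad\text{subject to}\quad x\in X.$$

Here $X\subset\mathbb R^n$ is convex, $\alpha=(\alpha_1,\dots,\alpha_p)$ ranges over the simplex $A=\{\alpha\ge0:\sum_{\nu\ge1}\alpha_\nu\le1\}$, and $\alpha_0=1-\sum_{\nu\ge1}\alpha_\nu$.

Geoffrion [6] treated $p=1$ with analytic functions and negative definite Hessians. This case yields the efficient decisions for two criteria. When $f_0$ is a negative squared distance from a feasible point, it also yields a deformation method for maximizing $f_1$. He proved that the binding constraints change only finitely often, and argued that following the solution continuously should be more efficient than solving on a grid. We ask how efficient any method can be.

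Earlier work offers three approaches.

- **Following every change in the binding constraints.** There can be exponentially many changes, even for linear and quadratic programs [5, 12, 13].
- **Solving on a grid.** For $p=1$, order $\varepsilon^{-1/2}$ programs give $\varepsilon$-optimal decisions throughout [7, 14].
- **Using smoothness of the solution in $\alpha$** [4, 11]. Dong, Grigas and Gupta [4] obtain a cost polylogarithmic in $1/\varepsilon$ when the solution is analytic in $\alpha$. This is the closest earlier result. A change in the binding constraints generally destroys its hypothesis.

One can also approximate the criteria on all of $X$, as in the classical theory of analytic functions [10]. That takes a polynomial in $n$ variables whose degree is at least of order $\lambda=\ln(1/\varepsilon)$.

Our procedure approximates the criteria only near the optimal solutions, on a sequence of shrinking scales. Under quantitative versions of Geoffrion's assumptions, with $X$ known, $p$ fixed and $\ln n\ll\lambda\ll n^2$, the logarithm of its number of evaluations is asymptotically

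$$\Phi=\sqrt{p\lambda\ln(n^2/\lambda)}.\tag{1}$$

No method does better in the worst case, even in the leading constant. For example, take two criteria and $\varepsilon=e^{-n}$. One program costs polynomially many evaluations, the grid has about $e^{n/2}$ points, and the whole family costs $\exp((1+o(1))\sqrt{n\ln n})$. These results concern evaluations, the relevant measure when the criteria are expensive to compute. They do not bound the time needed to list all points of change.

Several ingredients have precedents. Correcting a coarse approximation at finer scales is the principle of multilevel methods [9]. Our hard feasible region is in the tradition of [5, 13]. It uses a convex hull formulation as in [1], and its recursive description of a parabola is related to [2, 16]. That a smooth curve can be a large set for holomorphic functions is known in fixed dimension [3]. The Gaussian argument for randomized methods is standard [15].

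Subsection 1.1 records three elementary facts. Section 2 states the procedure and the Basic Theorem, and then proves the upper and lower bounds.

### 1.1 Preliminaries

The optimal decision and value of $(P\alpha)$ are $x^*(\alpha)$ and $v(\alpha)$. Norms are Euclidean or operator norms unless marked otherwise. The closed ball in *complex* space with center $c$ and radius $r$ is $W(c,r)$.

*Cauchy's estimate.* Let $\varphi$ be holomorphic near $W(c,r)$, with $|\varphi|\le\delta$ on that ball. The part of degree $l$ of its Taylor series at $c$ is bounded by $\delta(\|z-c\|/r)^l$. If $c$ is real and $\varphi$ is real at real points, its gradient and Hessian at $c$ therefore have norms at most $\delta/r$ and $2\delta/r^2$.

*Interpolation.* The *stencil* of order $d$ and spacing $h$ at $c$ consists of the points $c+ha$, where $a$ is a nonnegative integer vector with coordinate sum less than $d$. It has at most $\binom{n+d}{n}$ points. Any values on it are interpolated by exactly one polynomial of degree less than $d$.

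*Gaussian conditioning* [15]. Let $\xi\in\mathbb R^N$ be normal with covariance $s^2I$. Observe at most $N/2$ linear functionals of $\xi$, each chosen using the previous answers. The conditional law is normal, with covariance $s^2$ times the orthogonal projection onto their common kernel. Taking traces shows that some coordinate has conditional variance at least $s^2/2$.

## 2. A Multilevel Parametric Procedure

### 2.1 Assumptions

Fix $p\ge1$, and let $K\ge10$ and $0<\varepsilon\le1/2$.

**Condition 1:** Each $f_\nu$ is holomorphic on $U=\{z\in\mathbb C^n:\operatorname{dist}(z,X)<1/K\}$, is real at real points, and satisfies $|f_\nu|\le K$ on $U$.

**Condition 2:** $X$ is a nonempty compact convex subset of the unit ball.

**Condition 3:** $\nabla^2f_\nu(x)\preceq-I/K$ for all $\nu$ and all $x\in X$.

Every problem satisfying the first three conditions of [6] satisfies these for some $K$, after rescaling $x$. We do not need its fourth condition, linear independence of the binding gradients.

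A method knows $X$, $K$ and $\varepsilon$. An *evaluation* returns $f_0(x),\dots,f_p(x)$ at a real point $x\in U$, which may depend on earlier answers. The method must then perform one of two tasks without further evaluations.

- *Value task:* specify $\hat v$ with $|\hat v(\alpha)-v(\alpha)|\le\varepsilon$ for all $\alpha\in A$.
- *Decision task:* specify $\hat x$ with $\|\hat x(\alpha)-x^*(\alpha)\|\le\varepsilon$ for all $\alpha\in A$.

Let $Q$ be the least number of evaluations that suffices for all problems satisfying Conditions 1 through 3. A randomized method must succeed with probability at least $1/2$ on each problem.

### 2.2 Statement of the Multilevel Parametric Procedure

Choose integers $b\ge2$, $k\ge1$ and $d_1,\dots,d_k\ge1$ such that

$$(d_1+\dots+d_k)\ln b\ \ge\ \lambda+k\ln(9b)+\ln(2K^3).\tag{2}$$

Put $r_j=(9b)^{-j}/(2K)$ and $G=\lceil8pK^4\rceil$. For $1\le j\le k$, divide $[0,1]^p$ into cubes of side $G^{-1}(9b)^{-j}$. Those meeting $A$ are the *cells of level $j$*. For $j>1$, each lies in one cell of level $j-1$, its *parent*.

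**Step 1:** For each cell $J$, of level $j$ say, choose $\alpha_J\in J\cap A$. Find $x_J\in X$ within $r_j/2$ of $x^*(\alpha_J)$.

**Step 2:** Taking the levels in increasing order, build a polynomial model $F_{J,\nu}$ of each $f_\nu$ for each cell $J$. Start from the parent's model, or from zero at level 1. At level $j$, add the polynomial that interpolates the remaining error on a stencil of order $d_j$ at $x_J$. The spacing is chosen in the proof of Theorem 2.

**Step 3:** For $\alpha\in A$, choose a cell $J$ of level $k$ containing it. Let $\hat v(\alpha)$ be the maximum, and $\hat x(\alpha)$ a maximizer, of $\sum_\nu\alpha_\nu F_{J,\nu}$ over $X\cap W(x_J,r_k)$. This step uses no evaluations.

**Theorem (Basic):** Fix $p$. Let $n\to\infty$, with $\varepsilon$ and $K$ depending on $n$ and $10\le K\le n^{O(1)}$. Under Conditions 1 through 3, the following hold for either task, and for both deterministic and randomized methods.

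(i) If $\lambda/\ln n\to\infty$ and $\lambda/n^2\to0$, then
$$\ln Q=(1+o(1))\sqrt{p\lambda\ln(n^2/\lambda)}.$$

(ii) If $\lambda/n^2$ stays between positive constants, then so does $(\ln Q)/n$.

(iii) If $\lambda/n^2\to\infty$, then
$$\ln Q=(1+o(1))\,n\ln(\lambda/n^2).$$

The procedure above attains the upper bounds. The lower bounds persist if an evaluation also returns all derivatives up to any fixed order. They hold for polynomial criteria with $f_0=-\|x\|^2/2$, on a polytope containing $0$ whose binding gradients are everywhere linearly independent. In (i) and (ii), at most $2n$ constraints are needed. In (iii), their number is unrestricted.

For $p=1$, the hard problems are therefore instances of Geoffrion's deformation method, and they satisfy all four of his conditions.

### 2.3 Theoretical Development: The Upper Bound

The only regularity of $x^*$ that we use is Lipschitz continuity.

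**Theorem 1 (Continuity):** Under Conditions 1 through 3,

$$v(\alpha)-f(x;\alpha)\ge\frac{\|x-x^*(\alpha)\|^2}{2K}\qquad(x\in X),\tag{3}$$

and $\|x^*(\alpha)-x^*(\beta)\|\le2pK^3\|\alpha-\beta\|_\infty$. For given $\alpha$ and $\eta\le1/2$, a feasible point within $\eta$ of $x^*(\alpha)$ can be found with $O(nK^4\ln(1/\eta))$ evaluations.

**Proof:** Inequality (3) follows from Condition 3 and first-order optimality. Cauchy's estimate gives $\|\nabla f_\nu\|\le K^2$ and $\|\nabla^2f_\nu\|\le2K^3$ on $X$. For $x=x^*(\alpha)$ and $y=x^*(\beta)$, the two optimality conditions give

$$\|x-y\|^2/K\le\langle\nabla f(y;\alpha)-\nabla f(y;\beta),\,x-y\rangle\le2pK^2\|\alpha-\beta\|_\infty\|x-y\|.$$

Finally, projecting $x+\nabla f(x;\alpha)/(2K^3)$ onto $X$ defines a contraction of $X$ with factor $1-1/(2K^4)$ and fixed point $x^*(\alpha)$. Forward differences give each gradient to any prescribed accuracy from $n+1$ evaluations. ∎

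The next theorem shows that the error reductions obtained at successive levels multiply.

**Theorem 2 (Accuracy):** Assume Conditions 1 through 3 and (2). The procedure performs both tasks, and each $\hat x(\alpha)$ is feasible and $\varepsilon^2$-optimal. The number of evaluations is at most

$$\sum_{j=1}^kG^p(9b)^{pj}\left[\binom{n+d_j}{n}+T\right],\qquad T=O\big(nK^4\ln(2/r_k)\big).\tag{4}$$

**Proof:** The count follows from Theorem 1. That theorem and the choice of $G$ also give, for a cell $J$ of level $j$,

$$\|x^*(\alpha)-x_J\|\le r_j\qquad(\alpha\in J\cap A).\tag{5}$$

Put $\delta_0=K$ and $\delta_j=\delta_{j-1}b^{-d_j}$. We prove by induction on $j$ that

$$|f_\nu-F_{J,\nu}|\le\delta_j\quad\text{on }W(x_J,3r_j).\tag{6}$$

Let $\varphi$ be the error inherited by $J$ in Step 2. We first check that $|\varphi|\le\delta_{j-1}$ on $W(x_J,r_{j-1})$. For $j=1$ this is Condition 1. For $j>1$, let $J'$ be the parent. By (5),
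$$\|x_J-x_{J'}\|\le r_j/2+r_{j-1}\le2r_{j-1}.$$
Thus $W(x_J,r_{j-1})\subset W(x_{J'},3r_{j-1})$, and the induction hypothesis applies.

Write $d=d_j$, and let $\varphi_d$ be the Taylor polynomial of $\varphi$ at $x_J$ of degree less than $d$. Summing Cauchy's estimates gives

$$|\varphi(z)-\varphi_d(z)|\le2\delta_{j-1}\big(\|z-x_J\|/r_{j-1}\big)^d\quad\text{on }W(x_J,r_{j-1}/2).$$

On $W(x_J,3r_j)$ this is at most $2\delta_{j-1}(3b)^{-d}\le\frac23\delta_j$.

The interpolant of $\varphi$ differs from $\varphi_d$ by the interpolant of $\varphi-\varphi_d$. On a stencil of small spacing $h$, the values of $\varphi-\varphi_d$ are $O(\delta_{j-1}h^d)$. The Lagrange polynomials are $O(h^{1-d})$ on $W(x_J,3r_j)$. The constants depend only on $n$, $d$ and $r_{j-1}$. Hence $h$ can be fixed in advance so that this difference is at most $\frac13\delta_j$. This proves (6).

By (2), $K\delta_k/r_k\le\varepsilon$. By (5), $x^*(\alpha)$ is a candidate in Step 3, so $|\hat v(\alpha)-v(\alpha)|\le\delta_k\le\varepsilon$.

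By (6) and Cauchy's estimate, the error of the weighted model has Lipschitz constant at most $\delta_k/(2r_k)\le\varepsilon/(2K)$ on the real points of $W(x_J,r_k)$. The model is at least as large at $\hat x(\alpha)$ as at $x^*(\alpha)$. Therefore

$$v(\alpha)-f(\hat x(\alpha);\alpha)\le\frac{\varepsilon}{2K}\|\hat x(\alpha)-x^*(\alpha)\|.$$

Together with (3), this bounds the distance by $\varepsilon$ and the loss by $\varepsilon^2/(2K)$. ∎

Analytic constraints can be learned along with the criteria.

**Corollary 2.1:** Let $X=\{x:\|x\|\le1,\ g_i(x)\ge0\text{ for all }i\}$, where the $g_i$ are unknown, concave on the unit ball, and satisfy $g_i(0)\ge1/K$. Assume Condition 3, and assume Condition 1 for all $f_\nu$ and $g_i$ with the unit ball in place of $X$. Let an evaluation return all these functions.

Then $v$ can be found within $\varepsilon$, together with feasible $\varepsilon$-optimal decisions for all $\alpha$. The count (4) holds with $T$ polynomial in $n$ and $\ln(1/r_k)$, whatever the number of constraints.

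**Proof:** The region $X$ contains the ball of radius $K^{-3}$ about $0$. A linear function of unit norm can be maximized within $\eta$ over a convex body, given inner and outer balls of radii $r$ and $R$, with a number of membership tests polynomial in the dimension and $\ln(R/(r\eta))$ [8, Section 4.3]. Apply this to $\{(x,t):x\in X,\ -2K\le t\le f(x;\alpha)\}$ and use (3) to carry out Step 1.

In Step 2, model the $g_i$ as well. In Step 3, maximize over the points of the unit ball within $2r_k$ of $x_J$ at which every constraint model is at least $\delta_k$. These points are feasible by (6).

Since $2K\delta_k\le r_k$, concavity shows that $(1-2K\delta_k)x^*(\alpha)$ is one of them. Its loss in objective is at most $4K^2\delta_k$. Both resulting errors are thus at most $(4K^2+2)\delta_k\le\varepsilon$. ∎

### 2.4 Theoretical Development: The Lower Bound

We construct a quadratic program whose solution visits one vertex for each word of $k$ digits in base $b$. The $j$th digit is recorded in its own block of coordinates, at scale $(3b)^{-j}$. An independent unknown number can then be placed at each vertex by a small polynomial perturbation.

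Put $B=3b$, where $b\ge2$. A *digit system* with parameters $(b,q,D)$ consists of:

- points $e(i,\sigma)$ in the unit ball of $\mathbb R^q$, for $0\le i<b$ and $\sigma\in\{0,1\}$;
- linear functionals $I,S,V$ of norm at most $B^4$, whose values at $e(i,\sigma)$ are $i$, $\sigma$ and $9i^2+6i\sigma$;
- real polynomials $\ell_i$, equal to 1 on the segment $[e(i,0),e(i,1)]$ and to 0 on the other such segments, with $|\ell_i(y)|\le(B^4\max\{1,\|y\|\})^D$ for complex $y$.

We use two systems.

*First system.* Take $q=2b$ and let the $e(i,\sigma)$ be the coordinate vectors. Put $\ell_i(y)=y_{i,0}+y_{i,1}$, so that $D=1$.

*Second system.* Take $b=g^m$ with $g\ge2$, and $q=m+2$. Let $i^{(1)},\dots,i^{(m)}$ be the digits of $i$ in base $g$. Put

$$e(i,\sigma)=\frac{(i^{(1)},\dots,i^{(m)},\ \sigma,\ 9i^2+6i\sigma)}{2B^2},\qquad \ell_i(y)=\prod_{l=1}^m\ \prod_{\substack{0\le t<g\\ t\ne i^{(l)}}}\frac{2B^2y_l-t}{i^{(l)}-t}.$$

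The functionals have norm at most $2B^2b$, and each factor of $\ell_i$ has modulus at most $2B^2\|y\|+g$. Thus $D=m(g-1)$ is permissible.

Below, $C_1$ and $C_2$ depend only on $p$.

**Theorem 3 (A Long Path):** Given a digit system and $k\ge1$, put $\rho=B^{-5}/(512p^2)$ and $\gamma=\rho B^{-2k}$. There are a polytope $Y\subset\mathbb R^{qk}$ and a vector $c$, both in the ball of radius $1/(8p)$ about $0$, with the following property. For each word $\iota\in\{0,\dots,b-1\}^k$ there are $x^\iota\in Y$, $\alpha^\iota\in[1/(2p),1/p]$ and a real polynomial $P_\iota$ such that:

(i) $\langle\alpha^\iota c-x^\iota,\,x-x^\iota\rangle\le-\gamma\|x-x^\iota\|$ for all $x\in Y$;

(ii) $P_\iota(x^\iota)=1$, and $P_\iota(x^{\iota'})=0$ for $\iota'\ne\iota$;

(iii) $|P_\iota|\le M:=B^{D(k^2/2+C_1k)}$ on $W(0,2)$.

For the first system, $Y$ is described by at most $2qk$ inequalities.

**Proof:** For $y=(y_1,\dots,y_k)$ with $y_j\in\mathbb R^q$, define linear functions

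$$t_j=\frac{3I(y_j)+S(y_j)}{B},\qquad z_j=\frac{V(y_j)+z_{j+1}}{B^2},\qquad t_{k+1}=z_{k+1}=0.$$

Let $Y_0$ consist of those $y$ for which every $y_j$ lies in the convex hull of the $e(i,\sigma)$ and satisfies $S(y_j)=t_{j+1}$. In the first system each block needs $q$ sign constraints and two equations, hence $q+4\le2q$ inequalities.

Fix $\iota=(i_1,\dots,i_k)$. Put $\tau_{k+1}=0$ and

$$\tau_j=(3i_j+\tau_{j+1})/B\in[0,1],\qquad y_j^\iota=(1-\tau_{j+1})e(i_j,0)+\tau_{j+1}e(i_j,1).$$

Then $y^\iota\in Y_0$, and at this point $t_j=\tau_j$ and $z_j=\tau_j^2$.

Now take any $y\in Y_0$. Represent $y_j$ as the mean of $e(i,\sigma)$ under some distribution of $(i,\sigma)$, with expectation $\mathbb E_j$. Let $\pi_j$ be the probability that $i\ne i_j$. Put

$$\Pi=\sum_jB^{-2j}\pi_j,\qquad \Delta_j=t_j-\tau_j,\qquad \Lambda_j=z_j-2\tau_jt_j+\tau_j^2.$$

We first show that the affine function $\Lambda_1$ penalizes every wrong digit. Expanding, and using $\mathbb E_j\sigma=t_{j+1}$, gives

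$$B^2\Lambda_j=\mathbb E_j\big[9(i-i_j)^2+6(i-i_j)(\sigma-\tau_{j+1})\big]+\Lambda_{j+1}.$$

The bracket vanishes when $i=i_j$ and is at least 3 otherwise. Hence

$$\Lambda_1\ge3\Pi.\tag{7}$$

Next we estimate $y-y^\iota$. Put $\bar e_j=e(i_j,1)-e(i_j,0)$. Replacing $i$ by $i_j$ in the representation of $y_j$ shows that

$$\|y_j-y_j^\iota-\Delta_{j+1}\bar e_j\|\le2\pi_j.\tag{8}$$

Also $|\Delta_{j+1}-B\Delta_j|=3|\mathbb E_j(i-i_j)|\le B\pi_j$. Iterating forward from $\Delta_1$, and backward from $\Delta_{k+1}=0$, gives

$$|\Delta_{j+1}-B^j\Delta_1|\le\sum_{l\le j}B^{j-l+1}\pi_l,\qquad|\Delta_j|\le\sum_{l=1}^k\pi_l.\tag{9}$$

Introduce the scaling $Ly=(B^{-1}y_1,\dots,B^{-k}y_k)$ and the number $\kappa=\sum_jB^{-j}\langle y_j^\iota,\bar e_j\rangle$. This number does not depend on $y$. Since $B\ge6$ and $\|\bar e_j\|\le2$, we have $|\kappa|\le1$. From (8) and the first part of (9),

$$\big|\langle Ly^\iota,L(y-y^\iota)\rangle-\kappa\Delta_1\big|\le\sum_jB^{-2j}\Big(2\pi_j+2\sum_{l\le j}B^{j-l+1}\pi_l\Big)\le\Big(2+\frac{2B^2}{B-1}\Big)\Pi\le3B\Pi.\tag{10}$$

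From (8) and the second part of (9),

$$\|L(y-y^\iota)\|\le\frac4{B-1}\sum_l\pi_l\le B^{2k}\Pi.\tag{11}$$

Write $t_1=\langle a,Ly\rangle$ and $z_1=\langle a',Ly\rangle$. The definitions give $\|a\|\le4B^4$ and $\|a'\|\le B^4$. Choose
$$\theta=2\tau_1+\kappa/(2B)\in[-1,3].$$
Since $z_1-\tau_1^2=\Lambda_1+2\tau_1\Delta_1$, this choice cancels the terms in $\Delta_1$ in the next expression. By (10), (7) and (11),

$$\langle2B(\theta a-a')-Ly^\iota,\ L(y-y^\iota)\rangle\le-2B\Lambda_1+3B\Pi\le-3B\Pi\le-B^{-2k}\|L(y-y^\iota)\|.\tag{12}$$

Finally put

$$\Theta(y)=\rho(Ly+2Ba'+10Ba),\qquad Y=\Theta(Y_0),\qquad c=16\rho pBa,$$

and let $x^\iota=\Theta(y^\iota)$ and $\alpha^\iota=(\theta+5)/(8p)$. Points of $Y$ have norm at most $43\rho B^5$, and $\|c\|\le64\rho pB^5$. Both bounds are at most $1/(8p)$. Multiplying (12) by $\rho^2$ gives (i).

Define $P_\iota(x)=\prod_j\ell_{i_j}(y_j)$, where $y=\Theta^{-1}(x)$. Then (ii) holds by the definition of the $\ell_i$. On $W(0,2)$ we have $\|y_j\|\le3B^j/\rho$. Thus $|P_\iota|\le\prod_j(3B^{j+4}/\rho)^D$, which gives (iii). ∎

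**Theorem 4 (Lower Bound):** Given a digit system, suppose that

$$n\ge pqk+2,\qquad\lambda\ge pD(k^2/2+C_2k)\ln B,\tag{13}$$

where $C_2$ is sufficiently large. Put $N=b^{pk}$. There is a family of problems on one polytope $X$, with polynomial criteria of which only $f_1$ varies, such that:

(i) Conditions 1 through 3 hold for every $K\ge10$;

(ii) $0\in X$, $f_0=-\|x\|^2/2$, and the binding gradients are everywhere linearly independent;

(iii) no randomized method observing at most $N/2$ values or partial derivatives of $f_1$ performs either task with probability at least $1/2$ on every member.

For the first system, $X$ has at most $2n$ constraints.

**Proof:** Write $x=(x^{(1)},\dots,x^{(p)},w,u,x')$, where $x^{(\nu)}\in\mathbb R^{qk}$, $w$ and $u$ are scalars, and $x'$ contains any remaining coordinates. Put

$$Z=Y^p\times[-\tfrac14,\tfrac14]\times\{\tfrac12\}\times\{0\},\qquad X_0=\operatorname{conv}(Z\cup\{0\}).$$

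On $X_0$ we have $\|x\|^2\le21/64$. To describe $X_0$, take the inequalities of $Z$ in the coordinates other than $u$, multiply their right-hand sides by $2u$, and add $0\le u\le1/2$. For the first system this takes at most $2n$ inequalities.

There are $N$ tuples of words $\omega=(\iota_1,\dots,\iota_p)$. For $\xi\in\mathbb R^N$ define

$$\Psi_\xi(x)=(1+w)\sum_\omega\xi_\omega\prod_{\nu=1}^pP_{\iota_\nu}(x^{(\nu)}).$$

Let $f_0=-\|x\|^2/2$. For $\nu\ge1$ let $f_\nu=f_0+\langle c,x^{(\nu)}\rangle+2u$, with $\Psi_\xi$ added to $f_1$.

Call $\xi$ *admissible* if $\|\xi\|_1\le\gamma/(3M^p)$. In that case $|\Psi_\xi|\le\gamma$ on $W(0,2)$. On the real unit ball, its gradient and Hessian have norms at most $\gamma$ and $2\gamma$. Each criterion is then bounded by 7 on $W(0,2)$ and has Hessian at most $-I/2$ on the unit ball. This gives (i) for any nonempty compact convex region in that ball.

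*The solution reveals every $\xi_\omega$.* Take $\alpha=(\alpha^{\iota_1},\dots,\alpha^{\iota_p})$, whose coordinate sum lies in $[1/2,1]$. Put $\zeta=\alpha^{\iota_1}\xi_\omega$, so that $|\zeta|\le\gamma$. We claim that the optimum over $X_0$ is

$$x^\omega=(x^{\iota_1},\dots,x^{\iota_p},\zeta,\tfrac12,0).$$

The derivative in $w$ vanishes there. The derivative toward any point of $Z$ is nonpositive, by Theorem 3(i) and $\|\nabla\Psi_\xi\|\le\gamma$. Toward the origin,

$$\langle\nabla f(x^\omega;\alpha),-x^\omega\rangle\le\tfrac{21}{64}+\tfrac1{64}-\tfrac12+\gamma<0.$$

Concavity proves the claim. The optimal value is $\zeta+\zeta^2/2$ plus a number independent of $\xi$.

*Making the binding gradients independent.* Obtain $X$ by increasing the right-hand sides of $X_0$ by small positive amounts. A linearly dependent set of constraints can bind together only if these amounts lie in a proper affine subspace. We avoid the finitely many such subspaces, which gives (ii).

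As the amounts tend to zero, $X$ tends to $X_0$ in Hausdorff distance. The uniform gradient bounds and (3) make the optimal values and decisions converge uniformly in $\alpha$ and admissible $\xi$. Fix $X$ inside the unit ball so that both change by at most $\varepsilon$.

A correct answer to either task now confines each $\zeta$ to an interval of length $5\varepsilon$. It therefore confines each $\xi_\omega$ to an interval of length $10p\varepsilon$, determined by that answer.

*Counting observations.* Give $\xi$ independent centered normal coordinates with standard deviation $s=100p\varepsilon$. For large $C_2$, condition (13) implies
$$Ns\le\gamma/(30M^p).$$
By Markov's inequality, $\xi$ is admissible with probability at least $0.9$.

Suppose a method contradicts (iii). Extend it arbitrarily to inadmissible $\xi$, keeping the limit of $N/2$ observations. The probability that $\xi$ is admissible and the answer is correct is at least $0.45$.

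On the other hand, each observation is a known affine function of $\xi$. Given the observations and the method's random choices, some $\xi_\omega$ is normal with variance at least $s^2/2$. It lies in its assigned interval with probability at most $10p\varepsilon/(s\sqrt\pi)<0.1$. This is a contradiction. ∎

**Remark:** The $2^N$ vectors $\xi\in\{-s,s\}^N$ are admissible, and no two of them share a correct answer. Any fixed encoding of the answers thus needs at least $N$ bits in the worst case, regardless of how the criteria are accessed.

It remains to choose the parameters in Theorems 2 and 4.

**Proof (Basic Theorem):** An evaluation with derivatives up to a fixed order gives $n^{O(1)}$ observations. Whenever (13) holds, Theorem 4 therefore gives

$$\ln Q\ge pk\ln b-O(\ln n).\tag{14}$$

*Part (i).* Take $b=\lfloor n/\sqrt\lambda\rfloor$. Then $b\to\infty$, $\ln b\sim\frac12\ln(n^2/\lambda)$, and $\lambda/\ln b\to\infty$. With $\Phi$ as in (1), we have $\sqrt\lambda=o(\Phi)$. Also $\ln n=o(\Phi)$: for $\lambda\le n$ use $\Phi^2\ge\lambda\ln n$, and for $\lambda>n$ use $\Phi\ge\sqrt n$.

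For the upper bound put $d_j=p(k+1-j)$, and take the least $k$ satisfying (2). Since $\sum d_j=pk(k+1)/2$ and $\ln K=o(\lambda)$,

$$k\sim\sqrt{\frac{2\lambda}{p\ln b}},\qquad pk\ln b\sim\Phi.\tag{15}$$

The binomial theorem gives
$$\binom{n+d}{d}\le b^d(1+1/b)^{n+d}\le(9b)^de^{n/b}.$$
Each term of (4) is consequently at most $G^p(9b)^{p(k+1)}(e^{n/b}+T)$. Since $k$, $G$ and $T$ are polynomially bounded in $n$,

$$\ln Q\le p(k+1)\ln(9b)+O(\sqrt\lambda+\ln n)=(1+o(1))\Phi.$$

For the lower bound use the first digit system, with the largest $k$ satisfying the second inequality of (13). Again (15) holds. In particular $k=o(\sqrt\lambda)$, so $2pbk+2\le n$ for large $n$. Now (14) gives $\ln Q\ge(1-o(1))\Phi$.

*Upper bounds in (ii) and (iii).* Take $b=2$, $k=n$, and all $d_j$ equal to the least $d$ satisfying (2). Then $d=O(\lambda/n)$. Using $\binom{n+d}{n}\le(e(1+d/n))^n$ in (4) gives

$$\ln Q\le n\ln(1+\lambda/n^2)+O(n).$$

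*Lower bound in (ii).* Use the first system with $b=2$ and $k=\lfloor\eta n\rfloor$. For a sufficiently small constant $\eta>0$, (13) holds for large $n$, and (14) is of order $n$.

*Lower bound in (iii).* Put $R=\lambda/n^2$ and use the second system with

$$m=\lfloor\sqrt n\rfloor,\qquad g=\Big\lfloor\frac{R}{(\ln R)^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{n-2}{p(m+2)}\Big\rfloor.$$

The first inequality of (13) holds, and $pkm\sim n$. Since $D\le mg$ and $\ln B\le3m\ln g$, the right side of the second inequality is $O(n^2g\ln g)=o(\lambda)$. Thus (14) applies, with $pk\ln b=pkm\ln g\sim n\ln R$. ∎

**Remark:** The accuracy criterion in [4, 7, 14] asks only for a feasible $\varepsilon$-optimal decision at each $\alpha$. For that task the Basic Theorem holds with $\lambda=\frac12\ln(1/\varepsilon)$. The upper bound is Theorem 2 at accuracy $\sqrt\varepsilon$. For the lower bound, (3) places any such decision within $\sqrt{20\varepsilon}$ of $x^*(\alpha)$ on the problems of Theorem 4.
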